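# $\ell_q$ Matrix Completion has Spurious Local Minima for $1<q<2$ and $q>3$, but None for $2\le q\le 2.8$

Claude

*Autonomous unpublished manuscript*

## Abstract

Ge, Lee and Ma proved that the factorized least-squares objective for positive semidefinite matrix completion has no spurious local minimum. They asked whether the Frobenius norm can be replaced by another measure of distance. We study this question for the entrywise $\ell_q$ losses with $1<q<\infty$.

Their theorem fails for every $q<2$ and every $q>3$. It fails for perfectly incoherent, well-conditioned matrices, at all sampling rates from $C\log d/d$ to $1$. In contrast, it holds at every rank when $2\le q\le2.8$. We also determine, up to a universal constant, how much overparameterization removes the spurious minima. For $q\ge2$ the factor needs $\Theta(q)$ times as many columns as the rank, and for $q<2$ no constant multiple of the rank suffices. The range $2.8<q\le3$ without overparameterization remains open.

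## 1 Introduction

In positive semidefinite matrix completion one sees a random set $\Omega$ of entries of $M=ZZ^\top$, where $Z\in\mathbb R^{d\times r}$, and wants to recover $M$. A common method fits $XX^\top$ to these entries by local search. Ge, Lee and Ma [GLM16] explained why this needs no special starting point: with the squared loss and a penalty on long rows, every local minimum recovers $M$.

Their paper ends by asking whether the distance can be measured in something other than the Frobenius norm. The entrywise $\ell_q$ norms are the most direct candidates. Exponents below $2$ are used to limit the influence of outliers, and exponents above $2$ to control the largest errors. We therefore consider, for $X\in\mathbb R^{d\times k}$ with rows $x_i$,

$$
f(X)=\frac1{q\,pd^2}\sum_{(i,j)\in\Omega}\big|(XX^\top-M)_{ij}\big|^q+\frac\lambda d\sum_{i=1}^d(\|x_i\|-\alpha)_+^4 . \tag{1.1}
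$$

Here $p$ is the sampling rate, and we call $k\ge r$ the *width*. For $q=2$ and $k=r$ this is the objective of [GLM16], up to scaling.

The known general guarantees for non-quadratic losses need two-sided bounds on the curvature. The curvature of $|t|^q$ is proportional to $|t|^{q-2}$, so they cover no $q\neq2$. One might expect either that convexity of the loss is enough or that $q=2$ is an isolated exception. We show that neither is true.

### 1.1 Main results

Each pair $(i,j)$ with $i\le j$ is observed independently with probability $p$, together with $(j,i)$. We use the incoherence assumption of [GLM16], scaled so that the mean squared row length is one.

**Assumption 1.** The matrix $Z$ has $\|Z\|_F^2=d$, rows of length at most $\mu$, and condition number $\kappa$.

**Theorem 1.1 (Informal).** *Let $1<q<2$ or $q>3$. There are matrices of constant rank, with $\mu=1$ and $\kappa\le2$, for which (1.1) with $k=r$ has a spurious local minimum with high probability. This holds for any fixed $\alpha\ge2$ and $\lambda>0$, and all $p\ge C\log d/d$. Moreover:*

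- *if $1<q<2$, such examples exist at width $k=mr$ for every integer $m\ge1$;*
- *if $q>3$, such examples exist at a width $k\ge(q-4)r$, for infinitely many $r$.*

These minima have constant relative error, and a barrier of constant height separates them from the global minima. The examples also work with every entry observed and no regularizer. For $q=4$, one of them is a $30\times30$ matrix of rank $15$. The precise statements are Proposition 3.2 and Theorems 4.1 and 5.1.

The second result shows that the examples cannot be extended much further. Its precise form is Theorem 6.1.

**Theorem 1.2 (Informal).** *Choose $\alpha$ and $\lambda$ suitably. The following hold with high probability.*

- *If $2\le q\le2.8$, $k=r$ and $p\ge\mathrm{poly}(\mu,\kappa,r)\log d/d$, then every local minimum of (1.1) satisfies $XX^\top=M$.*
- *If $q\ge2$, $k\ge50qr$ and $p\ge\mathrm{poly}(\mu,k,1/\epsilon)\log d/d$, then every local minimum has relative error at most $\epsilon$.*

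For the fully observed problem, in the worst case over all ranks and matrices, the results read as follows.

| Exponent | Spurious minima at $k=r$ | Ratio $k/r$ needed to exclude them |
|---|---|---|
| $1<q<2$ | yes | no finite ratio suffices |
| $2\le q\le2.8$ | no | $1$ |
| $2.8<q\le3$ | open | at most $50q$ |
| $q>3$ | yes | between $\max\{1,q-4\}$ and $50q$ |

### 1.2 Related Work

**Matrix Completion.** Ge, Jin and Zheng [GJZ17] extended [GLM16] to rectangular matrices, and Chen and Li [CL19] lowered the sampling rate. Both use the squared loss. Spurious minima are known to arise from non-uniform weights [SJ03], adversarial observations [CG18, YZLS21] and nonnegativity constraints [Zha25]. Our examples have none of these features.

**General Losses.** Zhang [Zha22] showed that a smooth, strongly convex loss with condition number $L$ has no spurious minima once $k\ge r$ and $k>\frac14(L-1)^2r$. McRae and Zhang [MZ26] give sharp results under restricted versions of this assumption. Our descent directions have the form used in [GLM16] and [Zha22]. The new step is to choose them after a change of density in the spirit of Lewis [Lew78], which removes the need for curvature bounds.

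**Entrywise Norms.** Approximation algorithms for $\ell_q$ low-rank approximation are studied in, for example, [CGK+17, ABH26]. The global landscape results we know of concern rank one. Josz et al. [JOZ+18] studied rank-one $\ell_q$ factorization as a route to $q=1$, and that limiting case was settled in [GS24, JL24]. We are not aware of an earlier counterexample for any $q\in(1,\infty)$, or of a guarantee at all ranks for any $q\ne2$.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\circ$ for the entrywise product, and $B^{\langle q-1\rangle}$ for the matrix with entries $\operatorname{sign}(B_{ij})|B_{ij}|^{q-1}$. Powers of $|B|$ are entrywise, with $0^{q-2}=\infty$ if $q<2$ and $0^0=1$. For weights $w\ge0$, let $\|B\|_w^2=\sum w_{ij}B_{ij}^2$. At a point $X$ we set

$$R=XX^\top-M,\qquad S=R^{\langle q-1\rangle},\qquad T_V=VX^\top+XV^\top .$$

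For $B\in\mathbb R^{d\times d}$, define $\mathbb E[B]=d^{-2}\sum_{i,j}B_{ij}$ and $\mathbb E_\Omega[B]=(pd^2)^{-1}\sum_{\Omega}B_{ij}$. Put $|B|_q=\mathbb E[|B|^q]^{1/q}$ and $|B|_{q,\Omega}=\mathbb E_\Omega[|B|^q]^{1/q}$. For a vector or matrix $Y$ with $d$ rows $y_i$, put $[Y]_q=(\frac1d\sum_i\|y_i\|^q)^{1/q}$.

Let $A$ be the indicator matrix of $\Omega$ divided by $pd$, and let $E=A-\mathbf 1\mathbf 1^\top/d$. "With high probability" means with probability $1-O(d^{-10})$. Polynomials written as $\mathrm{poly}(\cdot)$ may depend on $q$.

### 2.2 Conditions for Optimality

The objective is constant on each *orbit* $\{XO: O\text{ orthogonal}\}$. If $X+V$ is the point of some orbit nearest to $X$, then $X^\top V$ is symmetric. We call $V$ *aligned* when $X^\top V$ is symmetric. Let $V_\perp$ be the component of $V$ orthogonal to the column space of $X$. Then

$$
\|T_V\|_F^2\ge2\sigma_{\min}(X)^2\|V_\perp\|_F^2\ \text{ for all }V,\qquad
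\|T_V\|_F^2\ge2\sigma_{\min}(X)^2\|V\|_F^2\ \text{ for aligned }V. \tag{2.1}
$$

The first bound keeps only the two off-diagonal blocks of $T_V$. The second follows from $\|T_V\|_F^2=2\|VX^\top\|_F^2+2\operatorname{tr}((X^\top V)^2)$.

Let $F(X)=\frac1q\sum_{i,j}|R_{ij}|^q$ be the fully observed loss. A local minimum is *strict* if all nearby points outside its orbit have larger value. The examples rest on the following sufficient condition, proved in Appendix A.

**Lemma 2.1.** *Let $q>1$. Suppose that $X$ has full column rank and $SX=0$. Suppose also that there are finite weights $0\le w\le|R|^{q-2}$ with*

$$(q-1)\|T_V\|_w^2+2\langle S,VV^\top\rangle>0\quad\text{whenever }T_V\ne0. \tag{2.2}$$

*Then $X$ is a strict local minimum of $F$.*

For $q\ge2$ the function $f$ is twice continuously differentiable. Every local minimum is then a *second order point*, meaning that $\nabla f=0$ and $\nabla^2f\succeq0$. Let $\Gamma_i=4(\|x_i\|-\alpha)_+^3/\|x_i\|$, with $\Gamma_i=0$ if $x_i=0$. Differentiation gives

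$$\langle\nabla f(X),V\rangle=\mathbb E_\Omega[S\circ T_V]+\frac\lambda d\sum_i\Gamma_i\langle x_i,v_i\rangle, \tag{2.3}$$

$$\nabla^2f(X)[V,V]\le(q-1)\,\mathbb E_\Omega\big[|R|^{q-2}\circ|T_V|^2\big]+2\,\mathbb E_\Omega[S\circ VV^\top]+12\lambda\max_i\|x_i\|^2\,[V]_2^2 . \tag{2.4}$$

The only estimate in (2.4) is that the Hessian of $(\|x\|-\alpha)_+^4$ has norm at most $12\|x\|^2$.

## 3 Proof Strategy: the residual chooses the weights

The form (2.2) resembles the Hessian of a weighted least-squares problem whose weights $|R|^{q-2}$ are set by the residual. The next three paragraphs explain informally how we use this.

**Large exponents.** The factor $q-1$ multiplies only the positive term of (2.2). If the off-diagonal residuals all have the same magnitude, the weights act as a constant, and $q-1>2$ turns out to be enough to make the form positive. Equiangular tight frames produce such residuals.

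**Small exponents.** For $q<2$, a sparse block of entries costs less than a dense block of the same Frobenius norm. We find two frames whose mutual inner products are sparser than their internal ones, and amplify the difference by tensor powers. The unweighted problem can then imitate a completion problem with an adversarial pattern of observations.

**Excluding examples.** For $q\ge2$, an $\ell_q$ norm dominates a whole family of weighted Frobenius norms. We pick one in which our descent direction has rows of equal length. This avoids the dependence on the rank that a direct comparison of norms would introduce.

In both constructions it suffices to treat one finite, fully observed matrix.

**Definition 3.1.** A *counterexample of rank $r$ and width $k$* is a pair $Z_0\in\mathbb R^{N\times r}$, $X_0\in\mathbb R^{N\times k}$ such that:

1. $Z_0$ has rows of equal length and condition number at most $2$;
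2. the rows of $X_0$ are at most twice as long as those of $Z_0$;
3. $X_0$ is a strict local minimum of $F$ for $M=Z_0Z_0^\top$, and $X_0X_0^\top\ne M$.

**Proposition 3.2.** *Fix a counterexample, $\alpha\ge2$ and $\lambda>0$. There are constants $C,c>0$ with the following property. For every multiple $d$ of $N$ there is $Z\in\mathbb R^{d\times r}$ satisfying Assumption 1 with $\mu=1$ and $\kappa\le2$ such that, if $C\log d/d\le p\le1$, then with high probability $f$ has a local minimum $X$ with*

$$f(X)\ge c>0=\min f,\qquad\|XX^\top-M\|_F\ge c\|M\|_F .$$

*Every continuous path from $X$ to a global minimum reaches the value $f(X)+c$.*

The proof, in Appendix A, repeats each row $d/N$ times and applies Jensen's inequality.

## 4 Warm-up: the Case $q>3$

**Theorem 4.1.** *Let $q>3$. For infinitely many $r$ there is a counterexample with $k=r$. For each positive even integer $m<q-2$ and infinitely many $r$, there is one with $k\ge mr$. In all of them $X_0^\top Z_0=0$.*

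Call an orthogonal projection *equiangular* if its diagonal is constant and its off-diagonal entries have a common absolute value. We need two known families.

**Lemma 4.2** ([Pal33, FMT12]). *Let $m=1$, or let $m$ be positive and even. There are equiangular projections of rank $r\to\infty$ and size $N=r+k$ with $k\ge mr$ and $k/r\to m$. For $m=1$ one can take $k=r$.*

Appendix D recalls the constructions.

*Proof of Theorem 4.1.* Let $\Pi$ be a projection from Lemma 4.2, where $m<q-2$. Its diagonal is $r/N$ and its other entries are $\pm\beta$, with $(N-1)\beta^2\le1$. For $0<t\le r/k$, choose factors with $r$ and $k$ columns such that

$$ZZ^\top=\Pi,\qquad XX^\top=t(I-\Pi).$$

The residual $R=tI-(1+t)\Pi$ has diagonal entries $-a$ and off-diagonal entries $\pm b$, where

$$a=(r-tk)/N,\qquad b=(1+t)\beta .$$

Hence

$$S=b^{q-2}(R+aI)-a^{q-1}I=\psi(t)I-b^{q-2}(1+t)\Pi,\qquad\psi(t)=b^{q-2}(t+a)-a^{q-1}.$$

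Let $t_0=1/(q-2)$, which is less than $r/k$ for large $N$. At $t=t_0$ we have $b\to0$ as $N\to\infty$, while $a\to(1-mt_0)/(1+m)>0$. So $\psi(t_0)<0$ for large $N$. At $t=r/k$ we have $a=0$ and $\psi>0$. Fix a root $t\in(t_0,r/k)$ of $\psi$.

Now $S$ is a multiple of $\Pi$, so $SX=0$. The equation $\psi(t)=0$ also gives $a^{q-2}\ge b^{q-2}$, so the constant weight $w=b^{q-2}$ is allowed in Lemma 2.1. Since $V_\perp=\Pi V$, (2.1) gives $\|T_V\|_F^2\ge2t\|\Pi V\|_F^2$. The form (2.2) is therefore

$$b^{q-2}\Big((q-1)\|T_V\|_F^2-2(1+t)\|\Pi V\|_F^2\Big)\ge b^{q-2}\Big(q-2-\frac1t\Big)\|T_V\|_F^2 .$$

The coefficient is positive because $t>t_0$. Finally, $Z$ has condition number $1$ and squared row lengths $r/N$, while $X$ has squared row lengths $tk/N<r/N$. ∎

For $q=4$ and $k=r$ we have $\beta^2=1/(4(N-1))$, and $\psi(t_0)<0$ is equivalent to $N>28$. The Paley projection of size $30$ is thus an example.

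## 5 The Case $1<q<2$

**Theorem 5.1.** *Let $1<q<2$ and let $m\ge1$ be an integer. For infinitely many $r$ there is a counterexample with $k=mr$.*

We first build frames that produce weights, then a weighted problem with a spurious minimum, and finally combine the two.

### 5.1 Producing weights

For $b\in\{0,1\}$, let $\Phi_b\in\mathbb R^{16\times6}$ have as rows the vectors $u/4$, where $u\in\{\pm1\}^6$, $u_1=1$ and $\prod_iu_i=(-1)^b$. Both matrices have orthonormal columns.

Two sign vectors of the same parity differ in $2$ or $4$ places, so $\Phi_b\Phi_b^\top$ has diagonal $3/8$ and other entries $\pm1/8$. Two of opposite parity differ in $1$, $3$ or $5$ places, so $\Phi_0\Phi_1^\top$ has entries $0$ and $\pm1/4$. Put

$$\tau=\frac{3-3^{q-1}}8\in\Big(0,\frac14\Big),\qquad\theta=8^{2-q}(1-\tau),\qquad\gamma=\frac{4^{2-q}}\theta=\frac{2^{q+1}}{5+3^{q-1}} .$$

The function $2^{q+1}-3^{q-1}$ is strictly increasing on $[1,2]$ and equals $5$ at $q=2$. Hence $\gamma<1$.

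For a word $c\in\{0,1\}^n$, let $\Phi_c=\Phi_{c_1}\otimes\dots\otimes\Phi_{c_n}$.

**Lemma 5.2.** *Let $c,c'$ be words at Hamming distance $\delta$. Put $G=\Phi_c\Phi_{c'}^\top$ and $\Theta=\theta^n\gamma^\delta$.*

*(a) We have $G^{\langle q-1\rangle}\Phi_{c'}=\Theta\Phi_c$ and $\|G^{\langle q-1\rangle}\|=\Theta$.*

*(b) There are finite weights $0<w\le|G|^{q-2}$ such that $\|T\|_w^2\ge\frac\Theta{12}\|T\|_F^2$ for every $T$ of the form $V\Phi_{c'}^\top+\Phi_cV'^\top$.*

It matters that the constant $12$ does not grow with $n$. The argument for this follows the tensorization of maximal correlation [Wit75].

*Proof.* (a) Let $n=1$. If $c=c'$, then $G$ is a projection and $G^{\langle q-1\rangle}=8^{2-q}(G-\tau I)$. Otherwise $G^{\langle q-1\rangle}=4^{2-q}G$. Both claims follow. They extend to all $n$ because entrywise powers commute with Kronecker products.

(b) Let $\mathcal A=\{V\Phi_{c'}^\top\}$ and $\mathcal B=\{\Phi_cV'^\top\}$. Write $P_{\mathcal A},P_{\mathcal B}$ for the projections onto these spaces that are orthogonal in the $w$-inner product. We choose $w$ so that:

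- (i) $\|T\|_w^2\ge\Theta\|T\|_F^2$ for $T\in\mathcal A$ and for $T\in\mathcal B$;
- (ii) the eigenvalues of $P_{\mathcal A}P_{\mathcal B}P_{\mathcal A}$ lie in $[0,2/3]\cup\{1\}$.

First let $n=1$. If $c\ne c'$, take $w\equiv4^{2-q}$, so that (i) is an equality. If $c=c'$, take $w=|G|^{q-2}$. With $\phi_j$ denoting the rows of $\Phi_c$, every vector $v$ satisfies

$$\sum_jw_{ij}\langle v,\phi_j\rangle^2=8^{2-q}\big(\|v\|^2-(1-3^{q-2})\langle v,\phi_i\rangle^2\big)\ge\theta\|v\|^2 .$$

This gives (i) for $\mathcal A$, and transposition gives it for $\mathcal B$.

In both cases the weights differ by a factor of at most $3$. Let $T_1\in\mathcal A$ be $w$-orthogonal to $\mathcal A\cap\mathcal B$. The point of $\mathcal B$ nearest to $T_1$ in Frobenius norm is $T_1'=\Phi_c\Phi_c^\top T_1$, which lies in $\mathcal A\cap\mathcal B$. So for all $T_2\in\mathcal B$,

$$\|T_1-T_2\|_w^2\ge\tfrac13\|T_1-T_1'\|_w^2\ge\tfrac13\|T_1\|_w^2 .$$

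Thus $\|P_{\mathcal B}T_1\|_w^2\le\frac23\|T_1\|_w^2$, which is (ii).

For general $n$, take the Kronecker product of these weights. The spaces, inner products and projections are then tensor products. Property (i) persists because tensor products preserve the order of positive semidefinite forms. Property (ii) persists because $[0,2/3]\cup\{1\}$ is closed under multiplication.

The eigenspace for the eigenvalue $1$ is $\mathcal A\cap\mathcal B$. Write $T=T_1+T_2$, where $T_2\in\mathcal B$ and $T_1\in\mathcal A$ is $w$-orthogonal to this eigenspace. By (ii) and then (i),

$$\|T\|_w^2\ge\big(1-\sqrt{2/3}\big)\big(\|T_1\|_w^2+\|T_2\|_w^2\big)\ge\tfrac\Theta6\big(\|T_1\|_F^2+\|T_2\|_F^2\big)\ge\tfrac\Theta{12}\|T\|_F^2 .\qquad∎$$

### 5.2 A weighted problem

Let $\ell=3m$. Consider the graph on $\{1,2,3\}\times\{0,\dots,\ell\}$ in which $(a,i)$ and $(a',j)$ are adjacent when $a\ne a'$ and $i\ne j$. It is $2\ell$-regular. Let $\mathcal E$ be the set of ordered pairs of vertices that are adjacent or equal.

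Choose unit vectors $g_0,\dots,g_\ell\in\mathbb R^\ell$ and $\zeta_1,\zeta_2,\zeta_3\in\mathbb R^3$, with pairwise inner products $-1/\ell$ within each family. Let $x^0$ and $z$ be the matrices with rows

$$x^0_{(a,i)}=g_i,\qquad z_{(a,i)}=\zeta_a .$$

Both have full column rank. Their Gram matrices agree on $\mathcal E$ and differ elsewhere. The next lemma says that $x^0$ is infinitesimally rigid in the sense of [SC10], and that the antisymmetric analogue also holds.

**Lemma 5.3.** *There is $c_0>0$ such that, for all $x$ near $x^0$, all $h$ and either sign, the matrix $B=hx^\top\pm xh^\top$ satisfies $\sum_{\mathcal E}B_{cc'}^2\ge c_0\|B\|_F^2$.*

*Proof.* The matrices $hx^\top\pm xh^\top$ are exactly the symmetric, respectively antisymmetric, matrices whose compression to the orthogonal complement of the column space of $x$ vanishes. This description is preserved in the limit $x\to x^0$. By compactness, it suffices to show that $B=0$ when $x=x^0$ and $B$ vanishes on $\mathcal E$.

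Let $\{a,a',a''\}=\{1,2,3\}$ and $j\ne i$. Both $(a,i)$ and $(a',i)$ are adjacent to $(a'',j)$. Subtracting the two equations gives $\langle h_{(a,i)}-h_{(a',i)},g_j\rangle=0$. The vectors $g_j$ with $j\ne i$ span $\mathbb R^\ell$, so $h_{(a,i)}$ does not depend on $a$. Hence $B_{(a,i),(a',j)}$ depends only on $(i,j)$. Every pair $(i,j)$ is represented in $\mathcal E$, so $B=0$. ∎

Let $L$ be a large integer. Identify each vertex $c$ with a binary word that has $L$ coordinates for every edge, equal to $1$ if the edge contains $c$. Let $n$ be the length of these words, and let $W_{cc'}$ be $\gamma$ raised to the Hamming distance between $c$ and $c'$. With $\beta=\gamma^{(4\ell-2)L}$,

$$W_{cc'}=\begin{cases}1&\text{if }c=c',\\ \beta&\text{if }c,c'\text{ are adjacent},\\ \beta\gamma^{2L}&\text{otherwise.}\end{cases}$$

Below, asymptotic notation refers to $L\to\infty$ with $q$ and $m$ fixed. Given $x$, write $\rho=xx^\top-zz^\top$ and $s=W\circ\rho^{\langle q-1\rangle}$.

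**Lemma 5.4.** *For large $L$ there is $x=x^0+o(1)$ such that $sx=0$ and every entry of $s$ is $o(\beta)$.*

*Proof.* If $x=x^0+h$ with $h$ aligned, then $\rho=hx^{0\top}+x^0h^\top+hh^\top$ on $\mathcal E$. By Lemma 5.3 and (2.1), there is therefore a compact neighborhood of the orbit of $x^0$ in which $\sum_{\mathcal E}|\rho_{cc'}|^q$ vanishes only on that orbit.

Let $x$ minimize $\sum_{c,c'}W_{cc'}|\rho_{cc'}|^q$ over this neighborhood. Comparison with $x^0$ gives $\sum_{\mathcal E}|\rho_{cc'}|^q=O(\gamma^{2L})$. So $x$ approaches the orbit and is an interior minimizer for large $L$, which gives $sx=0$. After a rotation, $x\to x^0$.

The entries of $s$ are $o(\beta)$ on edges because $\rho_{cc'}\to0$ there. They are $O(\beta\gamma^{2L})$ outside $\mathcal E$. The diagonal entries are $o(\beta)$ because $s_{cc}x_c=-\sum_{c'\ne c}s_{cc'}x_{c'}$ and $\|x_c\|\to1$. ∎

### 5.3 Removing the weights

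*Proof of Theorem 5.1.* Take $x$ from Lemma 5.4. Let $Z$ and $X$ have one block of rows for each vertex:

$$Z_c=z_c^\top\otimes\Phi_c,\qquad X_c=x_c^\top\otimes\Phi_c .$$

Then $r=3\cdot6^n$ and $k=\ell\cdot6^n=mr$. The rows of $Z$ have equal length, and those of $X$ are $1+o(1)$ times as long. We have $Z^\top Z=z^\top z\otimes I$, so $\kappa^2=(\ell+1)/(\ell-2)\le4$. Likewise $\sigma_{\min}(X)^2=\sigma_{\min}(x)^2\to3(\ell+1)/\ell>1$. The blocks of the residual are $R_{cc'}=\rho_{cc'}\Phi_c\Phi_{c'}^\top$, so $R\ne0$. It remains to check the hypotheses of Lemma 2.1.

*First order condition.* By Lemmas 5.2(a) and 5.4,

$$(SX)_c=\theta^n\sum_{c'}s_{cc'}\,x_{c'}^\top\otimes\Phi_c=0,\qquad\|S\|\le\theta^n\sum_{c,c'}|s_{cc'}|=o(\theta^n\beta).$$

Write $T=T_V$. Since $SX=0$, (2.1) gives

$$|\langle S,VV^\top\rangle|=|\langle S,V_\perp V_\perp^\top\rangle|\le o(\theta^n\beta)\,\|T\|_F^2 . \tag{5.1}$$

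*Second order condition.* Use the weights of Lemma 5.2(b) on the blocks in $\mathcal E$, and zero on the other blocks. These weights are allowed because $|\rho_{cc'}|\le1$ on $\mathcal E$ and $q<2$. Split the block $V_c$ into pieces $V_{c,1},\dots,V_{c,\ell}$ of $6^n$ columns each. Then

$$T_{cc'}=\sum_j\big(x_{c'j}V_{c,j}\Phi_{c'}^\top+x_{cj}\Phi_cV_{c',j}^\top\big).$$

Since $W\ge\beta$ on $\mathcal E$, Lemma 5.2(b) gives

$$\|T\|_w^2\ge\frac{\theta^n\beta}{12}\sum_{\mathcal E}\|T_{cc'}\|_F^2 . \tag{5.2}$$

Choose orthogonal matrices $O_c$ such that $J=O_c^\top\Phi_c$ is the same for all $c$, and put $H_{c,j}=O_c^\top V_{c,j}J^\top$. Then

$$O_c^\top T_{cc'}O_{c'}=\sum_j\big(x_{c'j}H_{c,j}+x_{cj}H_{c',j}^\top\big).$$

Split this square matrix into its symmetric and antisymmetric parts. As a function of $(c,c')$, each entry of the symmetric part has the form $(hx^\top+xh^\top)_{cc'}$. Each entry of the antisymmetric part has the form $(hx^\top-xh^\top)_{cc'}$. Applying Lemma 5.3 to every entry and summing yields

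$$\sum_{\mathcal E}\|T_{cc'}\|_F^2\ge c_0\|T\|_F^2 . \tag{5.3}$$

By (5.1)–(5.3), the form (2.2) is at least $\theta^n\beta\big((q-1)c_0/12-o(1)\big)\|T\|_F^2$. The constant $c_0$ does not depend on $L$, so every large $L$ gives a counterexample. ∎

## 6 Excluding Spurious Minima for $q\ge2$

We now prove the precise form of Theorem 1.2. Throughout this section, one of the following holds:

$$\text{(A)}\quad2\le q\le2.8\ \text{ and }\ k\ge r;\qquad\qquad\text{(B)}\quad q\ge2\ \text{ and }\ k\ge50qr .$$

**Theorem 6.1.**

1. *For any $Z$, every second order point of $F$ satisfies $XX^\top=M$.*
2. *Under Assumption 1, let $\alpha=2\mu$ and $\epsilon\in(0,1)$. There is $\lambda=\lambda(q,\mu,\epsilon)>0$ such that, if $p\ge\mathrm{poly}(\mu,k,1/\epsilon)\log d/d$, then with high probability every second order point of $f$ satisfies $\|XX^\top-M\|_F\le\epsilon d$.*
3. *In case (A) with $k=r$, one can choose $\epsilon=1/\mathrm{poly}(\mu,\kappa,r)$ in part 2 so that, if $p\ge\mathrm{poly}(\mu,\kappa,r)\log d/d$, then with high probability every second order point of $f$ satisfies $XX^\top=M$.*

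Since $\|M\|_F\ge d/\sqrt r$, part 2 bounds the relative error. The core of the proof is an inequality that needs neither incoherence nor optimality.

**Proposition 6.2.** *For all $X$ and $Z$ there are $B\in\mathbb R^{k\times r}$ and a unit vector $v\in\mathbb R^k$ such that*

$$Y=Z-XB,\qquad\xi=Xv,\qquad K_{ij}=\|\xi_jy_i+\xi_iy_j\|^2$$

*satisfy $[Y]_q\le2[Z]_q$ and*

$$(q-1)\,\mathbb E\big[|R|^{q-2}\circ K\big]\le1.98\,|R|_q^q . \tag{6.1}$$

In both cases we take $v$ random and prove (6.1) for the average $\bar K$ of $K$. Some value of $v$ then satisfies it.

### 6.1 Exponents up to $2.8$

*Proof of Proposition 6.2 in case (A).* If $X$ has a kernel, take $v$ in it and $B=0$. If the columns of $Z$ lie in the column space of $X$, take $Y=0$. In both situations $K=0$.

Otherwise, minimize

$$\Psi=\frac1d\sum_ih_i^{q/2},\qquad h_i=t\|y_i\|^2+t^{-1}u_i^2,\qquad u_i=(x_i^\top\Sigma x_i)^{1/2},$$

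over all $B$, all $t>0$ and all $\Sigma\succeq0$ of trace one. The minimum is positive and attained, because $\|Y\|_F$ and $\|u\|$ are bounded away from zero and $\|Y\|_F\to\infty$ as $B\to\infty$. Let $v$ be a random unit vector with second moment matrix $\Sigma$.

We have $[h]_{q/2}\ge\max\{t[Y]_q^2,\,t^{-1}[u]_q^2\}\ge[Y]_q[u]_q$. Comparison with $B=0$, the same $\Sigma$ and the best $t$ gives $[h]_{q/2}\le2[Z]_q[u]_q$. Hence $[Y]_q\le2[Z]_q$.

Let $D$ be diagonal with entries $D_i=h_i^{q/2-1}/d$. Optimality in $B$, $\Sigma$ and $t$ gives, in that order,

$$X^\top DY=0,\qquad u^\top Du=\lambda_{\min}(X^\top DX),\qquad t\operatorname{tr}(Y^\top DY)=t^{-1}u^\top Du=\Psi/2 .$$

The first identity cancels the cross term of $\bar K$ in the following sum. Lemma D.1, applied to $D^{1/2}X$ and $D^{1/2}Z$, bounds what remains:

$$\sum_{i,j}D_iD_j\bar K_{ij}=2\operatorname{tr}(Y^\top DY)\,\lambda_{\min}(X^\top DX)=\frac{\Psi^2}2\le\sum_{i,j}D_iD_jR_{ij}^2 . \tag{6.2}$$

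For $q=2$ this proves (6.1), so assume $q>2$. By Cauchy–Schwarz,

$$\bar K_{ij}\le(\|y_i\|u_j+u_i\|y_j\|)^2\le h_ih_j .$$

Draw $i$ and $j$ independently with probabilities $D_ih_i/\Psi$, and write $\mathbf E$ for the expectation. Indices with $h_i=0$ are never drawn, and they contribute nothing to $\bar K$ or to (6.2). Put

$$\chi=\bar K_{ij}/(h_ih_j)\in[0,1],\qquad\rho=|R_{ij}|/\sqrt{h_ih_j}.$$

Then (6.2) says that $\mathbf E\chi=\frac12\le\mathbf E\rho^2$. Also

$$\mathbb E\big[|R|^{q-2}\circ\bar K\big]=\Psi^2\,\mathbf E[\chi\rho^{q-2}],\qquad|R|_q^q\ge\Psi^2\,\mathbf E\rho^q .$$

As $q-1\le1.8$, it suffices to show that $\mathbf E[\chi\rho^{q-2}]\le1.1\,\mathbf E\rho^q$.

Both $2\chi$ and $2(1-\chi)$ are probability densities. Define $a,b\ge0$ by $a^2=2\mathbf E[\chi\rho^2]$ and $b^2=2\mathbf E[(1-\chi)\rho^2]$, so that $a^2+b^2\ge1$. Since $q-2\le2\le q$, Jensen's inequality gives

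$$2\,\mathbf E[\chi\rho^{q-2}]\le a^{q-2}\le a^{q-2}(a^2+b^2),\qquad2\,\mathbf E\rho^q\ge a^q+b^q .$$

If $a=0$ we are done. Otherwise, with $s=b^2/a^2$, we need $1+s\le1.1(1+s^{q/2})$. This is clear for $s\ge1$. For $s\le1$ it follows from

$$s-1.1s^{q/2}\le s-1.1s^{1.4}\le\tfrac27\cdot1.54^{-5/2}<0.1 .\qquad∎$$

### 6.2 Width $50qr$

*Proof of Proposition 6.2 in case (B).* By Lemma D.2 there is $H\succeq0$ with $R+H\succeq0$ and

$$[\operatorname{diag}H]_{q/2}\le\min\{\sqrt r\,|R|_q,\ [Z]_q^2\}.$$

Write $H=QQ^\top$ and $R+H=PP^\top$, so that $XX^\top+QQ^\top=ZZ^\top+PP^\top$. After padding $P$ or $Q$ with zero columns, there is an orthogonal matrix such that

$$\begin{pmatrix}Z&P\end{pmatrix}=\begin{pmatrix}X&Q\end{pmatrix}\begin{pmatrix}B&B_2\\B_1&B_3\end{pmatrix}.$$

Then $Y=Z-XB=QB_1$, so $\|y_i\|^2\le H_{ii}$ and $[Y]_q\le[Z]_q$.

Inverting the relation gives $X=ZB^\top+PB_2^\top$. Let $v$ be uniform on an orthonormal basis of $\ker B^\top$, which has dimension at least $k-r$. Then $\xi=PB_2^\top v$, so the average of $\xi_i^2$ is at most $(R_{ii}+H_{ii})/(k-r)$. Since $K_{ij}\le2\|y_i\|^2\xi_j^2+2\|y_j\|^2\xi_i^2$, we get

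$$|\bar K|_{q/2}\le\frac4{k-r}\,[\operatorname{diag}H]_{q/2}\,\big([\operatorname{diag}H]_{q/2}+[(\operatorname{diag}R)_+]_{q/2}\big).$$

Apply Lemma D.3 with $s=\lfloor q/2\rfloor\ge q/4$ and $\operatorname{rank}R\le k+r$. This gives

$$|\bar K|_{q/2}\le\frac{4\sqrt r}{k-r}\Big(\sqrt r+\sqrt{e\,(1+4(k+r)/q)}\Big)\,|R|_q^2 .$$

The coefficient decreases in $k$. At $k=50qr$ it is at most

$$\frac{4(1+\sqrt{203e})}{50q-1}\le\frac{98}{50q-1}\le\frac{1.96}{q-1}.$$

Hölder's inequality $\mathbb E[|R|^{q-2}\circ\bar K]\le|R|_q^{q-2}|\bar K|_{q/2}$ now proves (6.1). ∎

### 6.3 From the inequality to the landscape

**Lemma 6.3.** *Suppose that $\alpha\ge\max_i\|z_i\|$ and that $X$ is a second order point of $f$. For any $B$ and any unit vector $v$, with $Y$ and $K$ defined as above,*

$$0\le\mathbb E_\Omega\big[(q-1)|R|^{q-2}\circ K-2|R|^q\big]+12\lambda\max_i\|x_i\|^2\,[Y]_2^2 .$$

*Proof.* By (2.3), the linear functional

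$$\mathcal L(G)=2\,\mathbb E_\Omega[S\circ G]+\frac\lambda d\sum_i\Gamma_iG_{ii}$$

vanishes on every $T_V$. The matrix $YY^\top+R$ has this form. Also $R_{ii}>0$ whenever $\Gamma_i>0$. Therefore

$$2\,\mathbb E_\Omega[S\circ YY^\top]\le\mathcal L(YY^\top)=-\mathcal L(R)\le-2\,\mathbb E_\Omega[|R|^q].$$

Now sum (2.4) over the directions $V=Ye_lv^\top$ for $l=1,\dots,r$. The matrices $|T_V|^2$ sum to $K$, and the matrices $VV^\top$ sum to $YY^\top$. ∎

*Proof of Theorem 6.1.* For part 1, take $p=1$ and $\lambda=0$. Lemma 6.3 and Proposition 6.2 give $0\le-0.02|R|_q^q$, so $R=0$.

For part 2, set

$$\eta=\frac{\epsilon^q}{150},\qquad\sqrt\lambda=\frac\eta{432\mu^{q+2}},\qquad L=3\mu^{q/2}\lambda^{-1/4}. \tag{6.3}$$

We first bound the rows of $X$, as in [GLM16]. By Lemma C.1, each row of $\Omega$ has at most $2pd$ entries. Each entry satisfies

$$S_{ij}\langle x_i,x_j\rangle=|R_{ij}|^q+S_{ij}M_{ij}\ge-|M_{ij}|^q\ge-\mu^{2q}.$$

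Taking $V=e_ix_i^\top$ in (2.3) gives $\lambda(\|x_i\|-\alpha)_+^4\le\mu^{2q}$. Hence $\|x_i\|\le L$ and $|R_{ij}|\le2L^2$.

Next we find a direction with bounded rows. Define $\delta>0$ by $4(q-1)(2L^2)^{q-2}\delta^2=\eta$.

- If $[Xv]_2\le\delta$ for some unit vector $v$, use this $v$ and $B=0$. Then $\mathbb E[K]\le4\delta^2$.
- Otherwise use Proposition 6.2. Then $\delta\|B\|\le[XB]_2\le3\mu$.

In both cases $[Y]_2\le2\mu$, $\|y_i\|\le\mu+3\mu L/\delta$, and

$$\mathbb E\big[(q-1)|R|^{q-2}\circ K-2|R|^q\big]\le-0.02|R|_q^q+\eta .$$

All rows of $X,Z,Y,\xi$ have length at most $\mathrm{poly}(\mu,1/\epsilon)$. By Lemma C.2, replacing $\mathbb E$ with $\mathbb E_\Omega$ changes the left side by at most $\eta$. The last term in Lemma 6.3 is at most $48\mu^2\lambda L^2=\eta$. Thus $0.02|R|_q^q\le3\eta$, and $\|R\|_F/d\le|R|_q\le\epsilon$.

Part 3 is proved in Appendix B. ∎

## 7 Conclusions

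Among exponents $q>1$, the set for which the theorem of Ge, Lee and Ma holds at every rank contains $[2,2.8]$ and is contained in $[2,3]$. A width proportional to the rank excludes spurious minima of the fully observed problem exactly when $q\ge2$, and the required ratio is $\Theta(q)$.

We have not decided the case $2.8<q\le3$ with $k=r$. We also do not know the best constant in the width bound, or the smallest rank of a counterexample. The rank in Section 5 depends only on $q$ and $m$, but it is very large.

## A Omitted Proofs in Sections 2 and 3

*Proof of Lemma 2.1.* By rotation invariance it suffices to consider $X+V$ with $V$ small and aligned. The aligned matrices form a subspace. By (2.1), the form (2.2) is positive definite on it, so it is at least $c\|V\|_F^2$ for some $c>0$.

For each entry, as $\delta\to0$,

$$\tfrac1q|R_{ij}+\delta|^q\ge\tfrac1q|R_{ij}|^q+S_{ij}\delta+\tfrac{q-1}2w_{ij}\delta^2-o(\delta^2).$$

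This is Taylor's theorem unless $R_{ij}=0$ and $q<2$. In that case it holds because $|\delta|^q/\delta^2\to\infty$. Substitute $\delta=(T_V+VV^\top)_{ij}$, sum over all entries, and use $\langle S,T_V\rangle=0$. The result is

$$F(X+V)\ge F(X)+\tfrac c2\|V\|_F^2-o(\|V\|_F^2).\qquad∎$$

*Proof of Proposition 3.2.* Scale the counterexample so that $Z_0$ has unit rows. Let $F_0$ be its fully observed loss divided by $N^2$, and let $F_*=F_0(X_0)>0$. By strictness, there are $\delta>0$ and $0<\eta<\min\{F_*/2,1/2\}$ such that $F_0\ge F_*$ within distance $\delta$ of the orbit of $X_0$, and $F_0\ge F_*+3\eta$ at distance exactly $\delta$.

Split $[d]$ into equal classes $I_1,\dots,I_N$. Let $Z$ and $X^*$ repeat row $a$ of $Z_0$ and of $X_0$, respectively, on $I_a$. Then $Z$ satisfies Assumption 1 with $\mu=1$ and $\kappa\le2$. The regularizer vanishes at $X^*$ and at $Z$ padded with zero columns, so $\min f=0$.

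For any $X$, let $\bar X\in\mathbb R^{N\times k}$ consist of the class averages $\bar x_a$ of its rows. Let $\mathcal D$ be the closed set of $X$ for which $\bar X$ is within distance $\delta$ of the orbit of $X_0$.

Suppose $\|E\|\le\nu$. By Lemma C.1, this holds with high probability for any constant $\nu>0$ if $C$ is large. With $\Omega_{ab}=\Omega\cap(I_a\times I_b)$,

$$\Big|\frac{|\Omega_{ab}|}{pd^2}-\frac1{N^2}\Big|\le\nu,\qquad\Big|\frac1{pd^2}\sum_{\Omega_{ab}}\langle x_i,x_j\rangle-\frac{\langle\bar x_a,\bar x_b\rangle}{N^2}\Big|\le\nu[X]_2^2 .$$

For small $\nu$, the first bound gives $f(X^*)\le F_*+\eta$.

If $f(X)\le F_*+1$, the regularizer bounds $[X]_2$ by a constant. The matrix $M$ is constant on each $\Omega_{ab}$. By Jensen's inequality, the loss does not increase when each $\langle x_i,x_j\rangle$ is replaced by its average over $\Omega_{ab}$. For a small enough constant $\nu$, we conclude that

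$$f(X)\ge\min\{F_*+1,\ F_0(\bar X)-\eta\}\qquad\text{for all }X\in\mathcal D .$$

Thus $f\ge F_*/2$ on $\mathcal D$, and $f\ge F_*+2\eta$ when $\bar X$ is at distance exactly $\delta$.

Since $f$ is coercive, it attains its minimum over $\mathcal D$ at some $X$. As $f(X)\le F_*+\eta$, this point is interior and is a local minimum. A path from $X$ to a zero of $f$ must leave $\mathcal D$, so it rises by at least $\eta$.

Finally, averaging gives $\|XX^\top-M\|_F/d\ge\|\bar X\bar X^\top-Z_0Z_0^\top\|_F/N$. The right side is bounded below because $F_0(\bar X)\ge F_*$. Since $\|M\|_F\le d$, this proves the error bound. ∎

## B Exact Recovery

We prove part 3 of Theorem 6.1. As in [SL14, GLM16], we test the gradient against the displacement from the nearest solution.

Let $X$ be a second order point. Let $U$ be the nearest point to $X$ in the orbit of $Z$, and put

$$\Delta=X-U,\qquad T=U\Delta^\top+\Delta U^\top,\qquad\sigma=1/(\kappa^2r).$$

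Then $R=T+\Delta\Delta^\top$, the matrix $\Delta^\top U$ is symmetric, and $U^\top U/d\succeq\sigma I$. We work on the events of part 2 and of Lemma C.1, with $\nu$ chosen below.

**Lemma B.1.** *If $\nu\le1/\mathrm{poly}(\mu,\kappa,r)$, then $|T|_{q,\Omega}\ge c_1[\Delta]_q$, where $c_1=\sigma^2/(8\mu^2)$.*

*Proof.* Let $G=TU/d=\Delta(U^\top U/d)+U(\Delta^\top U/d)$. Symmetry of $\Delta^\top U$ gives $\langle G,\Delta\rangle/d\ge\sigma[\Delta]_2^2$. Hence $[\Delta]_2\le[G]_2/\sigma\le[G]_q/\sigma$. Since $\|\Delta^\top U/d\|\le[\Delta]_2$, it follows that

$$\sigma[\Delta]_q\le[G]_q+\mu[\Delta]_2\le(2\mu/\sigma)[G]_q .$$

The sampled version $G'=(A\circ T)U$ satisfies $[G']_q\le2\mu|T|_{q,\Omega}$, by Jensen's inequality and the bound on the row sums of $A$. Row $i$ of $G'-G$ is

$$\Big(\sum_jE_{ij}u_ju_j^\top\Big)\Delta_i+\Big(\sum_jE_{ij}u_j\Delta_j^\top\Big)u_i .$$

The first term has length at most $\nu\|\Delta_i\|$. The operator norm of $E$ is at most $\nu$ on $\ell_2$ and at most $3$ on $\ell_\infty$. By Riesz–Thorin it is at most $3\nu^{2/q}$ on $\ell_q$. Applying this to each of the $r^2$ coordinates of $u_j\Delta_j^\top$ gives

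$$[G'-G]_q\le4r^2\mu^2\nu^{2/q}[\Delta]_q .$$

For small $\nu$ this is at most $\frac{\sigma^2}{4\mu}[\Delta]_q$. So $[G']_q\ge\frac{\sigma^2}{4\mu}[\Delta]_q$, and the lemma follows. ∎

*Proof of Theorem 6.1, part 3.* Lemma 5.4 of [TBS+16] states that, for any $X,Z\in\mathbb R^{d\times r}$ and $\Delta$ as above,

$$2(\sqrt2-1)\,\sigma_{\min}(Z)^2\,\|\Delta\|_F^2\le\|XX^\top-ZZ^\top\|_F^2 .$$

By part 2, $[\Delta]_2^2\le2\epsilon^2/\sigma$. The rows of $\Delta$ have length at most $2L$, where $L\le\mathrm{poly}(\mu)\,\epsilon^{-q/2}$ by (6.3). Since $q(q-2)/2\le1.12$,

$$[\Delta]_q^q\le(2L)^{q-2}[\Delta]_2^2\le\mathrm{poly}(\mu)\,\epsilon^{0.88}/\sigma .$$

With $a_i=\|\Delta_i\|^q$, we have

$$|\Delta\Delta^\top|_{q,\Omega}^q\le\frac{a^\top Aa}d\le\big([\Delta]_q^q+\nu(2L)^q\big)[\Delta]_q^q .$$

Choose first $\epsilon$ and then $\nu$, both inverse polynomial in $\mu,\kappa,r$, so that Lemma B.1 applies and $|\Delta\Delta^\top|_{q,\Omega}\le\frac{c_1}3[\Delta]_q$. Then $|R|_{q,\Omega}\ge\frac{2c_1}3[\Delta]_q$.

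Take $V=\Delta$ in (2.3). Here $T_V=R+\Delta\Delta^\top$. The regularizer term is nonnegative, because $\Gamma_i>0$ implies $\|x_i\|>\|u_i\|$. By Hölder's inequality,

$$0=\langle\nabla f(X),\Delta\rangle\ge|R|_{q,\Omega}^{q-1}\big(|R|_{q,\Omega}-|\Delta\Delta^\top|_{q,\Omega}\big).$$

The right side is positive unless $\Delta=0$. ∎

## C Concentration Inequalities

We use the matrix Bernstein inequality [Tro12]. Consider a sum of independent, centered, symmetric $n\times n$ matrices of norm at most $b$, whose second moments add up to a matrix of norm at most $v$. The sum has norm above $t$ with probability at most $2n\exp(-t^2/(2v+2bt/3))$.

**Lemma C.1.** *Under Assumption 1, let $0<\nu<1$ and $p\ge C\mu^4\log d/(\nu^2d)$, with $C$ a large absolute constant. With high probability, the row sums of $A$ are at most $2$, $\|E\|\le\nu$, and $\|\sum_jE_{ij}z_jz_j^\top\|\le\nu$ for every $i$.*

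*Proof.* Each of these deviations is such a sum, with $n\le d$ and $b,v=O(\mu^4/(pd))$. Apply the inequality and take a union bound over the rows. ∎

**Lemma C.2.** *Let $q\ge2$, $\Lambda\ge1$ and $0<\eta<1$, and let $p\ge k\,\mathrm{poly}(\Lambda/\eta)\log d/d$. With high probability, for all $X,Z,Y,\xi$ with rows of length at most $\Lambda$,*

$$\Big|(\mathbb E_\Omega-\mathbb E)\big[(q-1)|R|^{q-2}\circ K-2|R|^q\big]\Big|\le\eta .$$

*Proof.* Entry $(i,j)$ of the matrix in brackets is a symmetric function of the rows indexed by $i$ and $j$. It is bounded by $O_q(\Lambda^{2q})$. It is also Hölder continuous, with constant $\mathrm{poly}(\Lambda)$ and an exponent depending only on $q$.

Round every row to a net of mesh $1/\mathrm{poly}(\Lambda/\eta)$, fine enough that each entry changes by at most $\eta/6$. With high probability $|\Omega|\le2pd^2$, and then rounding changes the deviation by at most $\eta/2$.

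There are $\exp(O_q(dk\log(2\Lambda/\eta)))$ rounded configurations. By the scalar Bernstein inequality, each has deviation above $\eta/2$ with probability at most $2\exp(-c_q\,pd^2\eta^2/\Lambda^{4q})$. A union bound completes the proof. ∎

## D Auxiliary Lemmas

The first lemma is a variant of an inequality in [Zha22]. We give a direct proof.

**Lemma D.1.** *Let $k\ge r$, and let $Z=XB+Y$ with $X^\top Y=0$. Then*

$$2\lambda_{\min}(X^\top X)\,\|Y\|_F^2\le\|XX^\top-ZZ^\top\|_F^2 .$$

*Proof.* We may assume $a=\lambda_{\min}(X^\top X)>0$. Put $U=XB$, and let $J$ be the positive semidefinite part of $aI-U^\top U$. The $r$ largest eigenvalues of $XX^\top$ are at least $a$, so the Hoffman–Wielandt inequality gives $\|XX^\top-UU^\top\|_F\ge\|J\|_F$. Therefore

$$
\begin{aligned}
\|XX^\top-ZZ^\top\|_F^2&=\|XX^\top-UU^\top\|_F^2+\|Y^\top Y\|_F^2+2\langle U^\top U,Y^\top Y\rangle\\
&\ge2\langle J+U^\top U,\,Y^\top Y\rangle\ge2a\|Y\|_F^2 .\qquad∎
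\end{aligned}
$$

**Lemma D.2.** *For $q\ge2$ there is $H\succeq0$ with $R+H\succeq0$ and $[\operatorname{diag}H]_{q/2}\le\min\{\sqrt r\,|R|_q,\ [Z]_q^2\}$.*

*Proof.* Minimize $[\operatorname{diag}H]_{q/2}$ over $H\succeq0$ with $R+H\succeq0$. The minimum is attained because the diagonal bounds a positive semidefinite matrix. The matrix $ZZ^\top$ is feasible, which gives the second bound.

By the minimax theorem, the minimum equals $\sup_a\inf_H\operatorname{tr}(DH)$. Here $D=\operatorname{diag}(a)/d$, and $a\ge0$ ranges over the compact set $[a]_{q/(q-2)}\le1$.

Suppose $a>0$, and let $J$ be the positive semidefinite part of $-D^{1/2}RD^{1/2}$. It has rank at most $r$, since $-R\preceq ZZ^\top$. The matrix $H=D^{-1/2}JD^{-1/2}$ is feasible, and by Hölder's inequality

$$\operatorname{tr}(DH)=\operatorname{tr}J\le\sqrt r\,\|D^{1/2}RD^{1/2}\|_F\le\sqrt r\,|R|_q\,[a]_{q/(q-2)} .$$

If $a$ has zero entries, apply this to $a+t\mathbf 1$ and let $t\downarrow0$. ∎

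The last lemma is a weighted form of the higher Welch bounds [Wel74], proved by the rank argument in [Alo09].

**Lemma D.3.** *Let $R$ be symmetric of rank at most $n$, and let $1\le s\le q/2$ be an integer. Then*

$$[(\operatorname{diag}R)_+]_{q/2}\le\sqrt{e(1+n/s)}\,|R|_q .$$

*Proof.* Keep only the indices with $R_{ii}>0$. If there are none, the claim is trivial. Otherwise scale $R$ so that the numbers $\pi_i=R_{ii}^{q/2}/d$ sum to one, and let $\rho_{ij}=R_{ij}/\sqrt{R_{ii}R_{jj}}$.

The symmetric matrix with entries $\sqrt{\pi_i\pi_j}\,\rho_{ij}^s$ has trace one. Its rank is at most the number of monomials of degree $s$ in $n$ variables, which is $\binom{n+s-1}s\le(e(1+n/s))^s$. Its squared Frobenius norm is at least the reciprocal of its rank. Hence

$$|R|_q\ge\Big(\sum_{i,j}\pi_i\pi_j|\rho_{ij}|^q\Big)^{1/q}\ge\Big(\sum_{i,j}\pi_i\pi_j\rho_{ij}^{2s}\Big)^{1/(2s)}\ge\big(e(1+n/s)\big)^{-1/2}.\qquad∎$$

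*Proof of Lemma 4.2.* For each prime $\ell\equiv1\pmod4$, Paley [Pal33] gives a symmetric matrix $C$ of order $\ell+1$ with zero diagonal, other entries $\pm1$, and $C^2=\ell I$. The projection $(I+C/\sqrt\ell)/2$ settles the case $m=1$.

For even $m$ we use the construction of [FMT12]. By Dirichlet's theorem there are infinitely many primes $\ell$ with $\ell\equiv3\pmod4$ and $\ell\equiv1\pmod{m+1}$. For each of them there is a Hadamard matrix of order $\ell+1$ [Pal33].

Put $v=m\ell+1$, so that $m\mid v-1$ and $m(m+1)\mid v(v-1)$. Wilson's theorem [Wil75] states that, for all large $v$ with these divisibility properties, some family of $(m+1)$-subsets of $[v]$ covers every pair exactly once. Such a family has $r=v\ell/(m+1)$ sets, and each point lies in $\ell$ of them.

Delete one column of the Hadamard matrix. For each point, form $\ell+1$ rows of length $r$ by placing the remaining columns at the sets through that point, with zeros elsewhere. The resulting matrix has $N=v(\ell+1)$ rows and orthogonal columns of equal length. Each row has squared length $\ell$, and distinct rows have inner product $\pm1$. The projection onto its column space is therefore equiangular, with $k/r=m+(m+1)/\ell$. ∎
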